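# A Short Proof of the PAC Bound for Speedy Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the high-probability bound of Azar, Munos, Ghavamzadeh and Kappen for synchronous speedy Q-learning (SQL). The setting is that of their proof: a finite MDP with discount factor $\gamma$, rewards bounded by $R_{\max}$, and an initial estimate bounded by $R_{\max}/(1-\gamma)$. We show that $T$ times the Bellman residual of the $T$-th iterate equals a bounded term plus a martingale with bounded increments, evaluated at time $T$. The ordinary Hoeffding–Azuma inequality then gives the theorem, with no error propagation analysis and no maximal inequality. The leading term of our bound is $\gamma/2$ times the original one, and twice our bound also controls the loss of the greedy policy.

## 1 Introduction

Speedy Q-learning [1] is a model-free reinforcement learning algorithm that applies each sampled Bellman operator to its two most recent estimates of the optimal action-value function $Q^*$. For a Markov decision process (MDP) with $n$ state-action pairs and discount factor $\gamma$, the main theorem of [1] shows that the synchronous algorithm is $\epsilon$-accurate with high probability after $O\big(\log(n)/(\epsilon^2(1-\gamma)^4)\big)$ iterations. Its proof follows the error $\|Q^*-Q_k\|$ through the whole run. It derives a recursion for this error, solves the recursion in terms of a discounted sum of martingale norms, and controls all these norms at once by a maximal inequality.

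In this paper, we prove the theorem without estimating the error of any intermediate iterate. Let $\mathcal T$ be the Bellman optimality operator. We observe that the last iterate $Q_T$ and its image $\mathcal TQ_T$ are averages built from the same bounded sequence. The first uses sampled transitions, the second uses the true transitions, and their indices differ by one. Their difference is therefore an average of martingale differences plus two end terms of order $1/T$. One application of the contraction property turns this into a bound on $\|Q^*-Q_T\|$.

Working with the residual $Q-\mathcal TQ$ is an established technique in dynamic programming [11], in anchored fixed-point iteration [6, 8], and in variance-reduced stochastic approximation [7]. The boundedness argument and the summation of the updates come from [1], and we prove both here. Our contribution is the residual identity for SQL (Lemma 2), which makes the rest of the original analysis unnecessary.

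Section 2 fixes the notation. Section 3 recalls the algorithm, states the bound, and compares our argument with earlier ones. Section 4 contains the complete proof, and Section 5 closes with two questions.

## 2 Preliminaries

We keep the notation of [1]. An MDP has state space $\mathcal X$, action space $\mathcal A$, transition probabilities $P(\cdot|x,a)$, reward function $r$, and discount factor $\gamma\in(0,1)$. We write $\mathcal Z=\mathcal X\times\mathcal A$, and $\|\cdot\|$ is the supremum norm.

**Assumption 1 (Finite MDP with bounded rewards).** *The set $\mathcal Z$ has $n<\infty$ elements, and $\|r\|\le R_{\max}$ for some $R_{\max}>0$. We put $\beta=1/(1-\gamma)$ and $V_{\max}=\beta R_{\max}$, so that $R_{\max}+\gamma V_{\max}=V_{\max}$.*

For $Q:\mathcal Z\to\mathbb R$ and $U:\mathcal X\to\mathbb R$, define

$$
(\mathcal MQ)(x)=\max_{a}Q(x,a),\qquad (PU)(x,a)=\sum_{y}P(y|x,a)U(y),\qquad \mathcal TQ=r+\gamma P\mathcal MQ .
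$$

The operator $P$ is linear, with $\|PU\|\le\|U\|$. The operator $\mathcal M$ satisfies

$$
\mathcal M(cQ)=c\,\mathcal MQ\ \text{ for } c\ge0,\qquad \|\mathcal MQ-\mathcal MQ'\|\le\|Q-Q'\|. \tag{1}
$$

Hence $\mathcal T$ is a $\gamma$-contraction. Its fixed point is the optimal action-value function $Q^*$, and $V^*=\mathcal MQ^*$ is the optimal value function [2]. For any $Q$, the triangle inequality gives $\|Q^*-Q\|\le\gamma\|Q^*-Q\|+\|\mathcal TQ-Q\|$, that is,

$$
\|Q^*-Q\|\le\beta\,\|Q-\mathcal TQ\|. \tag{2}
$$

We write $V^\pi$ and $Q^\pi$ for the value and action-value functions of a policy $\pi:\mathcal X\to\mathcal A$. The policy is *greedy* for $Q$ if $Q(x,\pi(x))=(\mathcal MQ)(x)$ for all $x$.

## 3 Speedy Q-Learning

We first recall the algorithm, then state its guarantee and discuss related work.

### 3.1 The Algorithm

Synchronous SQL [1] starts from a given function $Q_0$ and sets $Q_{-1}=Q_0$. In round $k=0,1,\dots$, it draws a next state $y_k(x,a)\sim P(\cdot|x,a)$ for every $(x,a)\in\mathcal Z$, independently of the earlier rounds. These samples define the operators

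$$
(P_kU)(x,a)=U\big(y_k(x,a)\big),\qquad \mathcal T_kQ=r+\gamma P_k\mathcal MQ .
$$

Like $P$, the operator $P_k$ is linear, with $\|P_kU\|\le\|U\|$. The update is

$$
Q_{k+1}=Q_k+\frac1{k+1}\big(\mathcal T_kQ_{k-1}-Q_k\big)+\frac k{k+1}\big(\mathcal T_kQ_k-\mathcal T_kQ_{k-1}\big). \tag{3}
$$

### 3.2 Main Theoretical Result

**Theorem 1.** *Suppose that Assumption 1 holds and that $\|Q_0\|\le V_{\max}$. For each integer $T\ge1$ and each $\delta\in(0,1)$, synchronous SQL satisfies, with probability at least $1-\delta$,*

$$
\|Q^*-Q_T\|\;\le\;\beta\,\|Q_T-\mathcal TQ_T\|\;\le\;2\beta^2R_{\max}\left[\frac{\gamma}{T}+\frac\gamma2\sqrt{\frac{2\log\frac{2n}{\delta}}{T}}\right].
$$

Replacing the factor $\gamma/2$ by $1$ gives Theorem 1 of [1].

The condition $\|Q_0\|\le V_{\max}$ appears in [1] in Lemmas 1 and 3, from which the theorem is deduced. It cannot simply be dropped: with one state, one action and $r=0$, we have $Q^*=0$ and $Q_1=\gamma Q_0$. For arbitrary $Q_0$, our proof applies with $V_{\max}$ replaced by $B=\max\{V_{\max},\|Q_0\|\}$, since $R_{\max}+\gamma B\le B$. The prefactor $2\beta^2R_{\max}$ then becomes $2\beta B$.

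**Corollary 1 (PAC bound for the iterate and its greedy policy).** *Under the hypotheses of Theorem 1, let $\epsilon>0$ and*

$$
T\ge\frac{10\,\gamma^2\beta^4R_{\max}^2\log\frac{2n}\delta}{\epsilon^2}.
$$

*Then, with probability at least $1-\delta$, we have $\|Q^*-Q_T\|\le\epsilon$, and every policy $\pi$ that is greedy for $Q_T$ satisfies $\|V^*-V^\pi\|\le2\epsilon$.*

This contains Corollary 1 of [1], which has $11.66$ in place of $10\gamma^2$. The policy guarantee comes from the bound on the residual. From $\|Q^*-Q_T\|\le\epsilon$ alone, the standard conversion [9] gives a loss of $2\beta\epsilon$.

### 3.3 Relation to Existing Results

#### 3.3.1 A Comparison with Earlier Proofs for SQL

The simplest earlier proof that we know is the original one [1]. John, Kamanchi and Bhatnagar [5] prove a generalization by the same sequence of lemmas. Both sum the updates to obtain

$$
kQ_k=\mathcal TQ_0+(k-1)\mathcal TQ_{k-1}+\text{(a martingale at time $k$)}. \tag{4}
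$$

This ties $Q_k$ to the image of the *previous* iterate, so the error at time $k$ is bounded through the error at time $k-1$. Unrolling that recursion brings in the martingale at every earlier time, which is why a maximal inequality is used.

We instead tie $Q_T$ to its *own* image $\mathcal TQ_T$. The change costs one extra term, and that term is bounded by the stability estimate that all of these proofs already need for concentration. Thus the recursion disappears, and no new estimate takes its place. Table 1 lists the ingredients of the two arguments. The factor $\gamma/2$ is a separate, minor gain: it comes from using the range of the noise, and could also be obtained in [1].

**Table 1:** Ingredients of the proofs of the SQL bound.

| Ingredient | Proofs in [1, 5] | This paper |
|---|---|---|
| Stability estimate | used | used |
| Summation of the updates | used | used |
| Error propagation lemma | proved by induction | not needed |
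| Bound on a discounted sum of martingale norms | used | not needed |
| Contraction of $\mathcal T$ | at every iteration | once |
| Times at which the martingale is controlled | $1,\dots,T$ | $T$ only |
| Hoeffding–Azuma inequality | maximal form | ordinary form |

#### 3.3.2 Residual Bounds for Other Algorithms

Without its noise term, (4) is Halpern's iteration [4] with anchor $\mathcal TQ_0$. For deterministic iterations of this kind, Sabach and Shtern [8] deduce an $O(1/k)$ residual from a bound on successive differences. Our argument has the same pattern.

Two stochastic analyses are also close to ours. Lee, Bravo and Cominetti [6] bound the Bellman residual of an anchored method that samples differences of successive value functions. Their method uses adaptive batch sizes, and they control the sampling error at all iterations simultaneously. Mou et al. [7] bound the residual of the variance-reduced algorithm ROOT-SA and note its conversion to an error bound by (2). Their result is instance-dependent and requires a burn-in period and a small step size. Both works concern algorithms other than (3), and we use no result from them.

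## 4 Analysis

The proof uses one auxiliary sequence of functions on $\mathcal X$,

$$
U_k=k\,\mathcal MQ_k-(k-1)\,\mathcal MQ_{k-1},\qquad k\ge0 .
$$

In particular, $U_0=\mathcal MQ_0$. Multiplying (3) by $k+1$ and using the linearity of $P_k$ gives

$$
(k+1)Q_{k+1}-kQ_k\;=\;k\,\mathcal T_kQ_k-(k-1)\,\mathcal T_kQ_{k-1}\;=\;r+\gamma P_kU_k . \tag{5}
$$

There are three steps: **(i)** Lemma 1 bounds $U_k$; **(ii)** Lemma 2 expresses the residual of $Q_T$ through the $U_k$; **(iii)** the Hoeffding–Azuma inequality bounds the martingale in that expression. The first two steps hold for every realization of the samples.

**Lemma 1 (Stability).** *Under the hypotheses of Theorem 1, $\|U_k\|\le V_{\max}$ for all $k\ge0$.*

*Proof.* We have $\|U_0\|\le\|Q_0\|\le V_{\max}$. If $\|U_k\|\le V_{\max}$, then (1) and (5) give

$$
\|U_{k+1}\|=\big\|\mathcal M\big((k+1)Q_{k+1}\big)-\mathcal M(kQ_k)\big\|\le\|r+\gamma P_kU_k\|\le R_{\max}+\gamma V_{\max}=V_{\max}.\qquad\square
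$$

**Lemma 2 (Residual identity).** *For every $T\ge1$,*

$$
Q_T-\mathcal TQ_T=\frac\gamma T\Big[P(U_0-U_T)+N_T\Big],\qquad\text{where }N_T=\sum_{k=0}^{T-1}(P_k-P)U_k .
$$

*Proof.* Summing (5) over $k=0,\dots,T-1$ gives the first equality below. The second follows from $\sum_{k=1}^TU_k=T\,\mathcal MQ_T$.

$$
Q_T=r+\frac\gamma T\sum_{k=0}^{T-1}P_kU_k,\qquad\qquad \mathcal TQ_T=r+\frac\gamma T\sum_{k=1}^{T}PU_k .
$$

Subtract the second from the first. $\square$

We recall the textbook concentration inequality [3, Lemma A.7] in two-sided form. It applies as stated because each centered summand lies, given the past, in an interval of length $2c$.

**Lemma 3 (Hoeffding–Azuma inequality).** *Let $(\mathcal F_k)_{k\ge0}$ be a filtration and $c>0$. Suppose that each $X_k$ is $\mathcal F_{k+1}$-measurable and $|X_k|\le c$. Then, for all $t>0$,*

$$
\mathbb P\left(\Big|\sum_{k=0}^{T-1}\big(X_k-\mathbb E[X_k|\mathcal F_k]\big)\Big|>t\right)\le2\exp\left(-\frac{t^2}{2Tc^2}\right).
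$$

**Proof of Theorem 1.** Let $\mathcal F_k$ be generated by the samples drawn before round $k$, so that $U_k$ is $\mathcal F_k$-measurable. Put $L=\log(2n/\delta)$ and fix $(x,a)\in\mathcal Z$. The variable $X_k=(P_kU_k)(x,a)$ is $\mathcal F_{k+1}$-measurable, has conditional mean $(PU_k)(x,a)$ given $\mathcal F_k$, and is bounded by $V_{\max}$ by Lemma 1. By Lemma 3, $|N_T(x,a)|$ exceeds $V_{\max}\sqrt{2TL}$ with probability at most $2e^{-L}=\delta/n$.

A union bound over $\mathcal Z$ gives $\|N_T\|\le V_{\max}\sqrt{2TL}$ with probability at least $1-\delta$. On this event, (2) and Lemmas 1 and 2 yield

$$
\|Q^*-Q_T\|\le\beta\,\|Q_T-\mathcal TQ_T\|\le\gamma\beta V_{\max}\left[\frac2T+\sqrt{\frac{2L}T}\right]. \tag{6}
$$

Since $V_{\max}=\beta R_{\max}$, this is the claimed bound. $\square$

**Proof of Corollary 1.** We first check that, on the event (6),

$$
\beta\,\|Q_T-\mathcal TQ_T\|\le\gamma\beta V_{\max}\sqrt{10L/T}\le\epsilon .
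$$

The second inequality is the hypothesis on $T$. For the first, note that $L>\log2$. If $T\ge2$, then $2/T\le1.7\sqrt{L/T}$, and $(1.7+\sqrt2)^2<10$. If $T=1$, the residual equals $\gamma(P_0U_0-PU_1)$, whose norm is at most $2\gamma V_{\max}$, and $2<\sqrt{10L}$. By (2), it follows that $\|Q^*-Q_T\|\le\epsilon$.

The policy bound uses the classical argument of [11]. Let $\pi$ be greedy for $Q_T$, and define

$$
(\mathcal T^\pi Q)(x,a)=r(x,a)+\gamma\sum_yP(y|x,a)\,Q(y,\pi(y)).
$$

This is a $\gamma$-contraction with fixed point $Q^\pi$, and $\mathcal T^\pi Q_T=\mathcal TQ_T$. The derivation of (2), applied to $\mathcal T^\pi$, therefore gives $\|Q^\pi-Q_T\|\le\epsilon$. For every state $x$,

$$
0\le V^*(x)-V^\pi(x)=(\mathcal MQ^*-\mathcal MQ_T)(x)+(Q_T-Q^\pi)(x,\pi(x))\le2\epsilon .\qquad\square
$$

## 5 Conclusions and Future Work

We have derived the PAC bound for synchronous SQL from a one-line induction, the difference of two telescoping sums, and the Hoeffding–Azuma inequality at a single time. Because the argument bounds the Bellman residual, it also gives a guarantee of the same order for the greedy policy.

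Two questions lie beyond this proof. The first concerns the horizon. Our iteration count, like that of [1], scales as $\beta^4$, whereas variance-reduced Q-learning attains the minimax order $\beta^3$ up to logarithmic factors [10]. Since Lemma 2 is an equality, it may be a useful starting point for a variance-sensitive analysis of SQL. The second concerns asynchronous updates. There the state-action pairs have different update counts, so the common rescaling in (5) is unavailable, and it would be interesting to find an equally short argument.
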